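\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{rem}{Remark}
\newtheorem{exemple}{\sc Example}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\TT}{\mathbb T}
\newcommand{\E}{\mathrm E}
\renewcommand{\P}{\mathrm P}
\newcommand{\cA}{\mathcal A}
\newcommand{\cC}{\mathcal C}
\newcommand{\cK}{\mathcal K}
\newcommand{\eps}{\varepsilon}
\newcommand{\br}[1]{\langle #1\rangle}
\newcommand{\diam}{\operatorname{diam}}
\newcommand{\loi}{\stackrel{\mathcal D}{\longrightarrow}}

\title{\bf A distribution-free threshold for the Local Outlier Factor, and the exact range of neighbourhood sizes for which one exists}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
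\maketitle

\begin{abstract}
This paper gives the limit law of the largest Local Outlier Factor (LOF) in a sample of $n$ random vectors of $\R^d$ without outliers. If the number $k$ of neighbours satisfies $k\log k=o(\log n)$, the largest score is of order $n^{1/(dk)}$, and neither its limit law nor its normalizing constants depend on the density. The densities covered include all log-concave densities, Gaussian mixtures, Student densities and, on the line, all densities satisfying the Cs\"org\H{o}--R\'ev\'esz condition. We deduce that a threshold with a prescribed asymptotic type I error over this class exists if and only if $k\log k=o(\log n)$. This answers a question of Bardet and Dimby. In that range, however, the observation with the largest score is asymptotically distributed as a typical observation. For tails of index $\nu$, the farthest observation takes over at the critical value $k\sim(\nu/d)\log n/\log\log n$. As an application we find the size of the contaminations that the calibrated univariate test can detect.
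\end{abstract}

\section{Introduction}

Let $X_1,\dots,X_n$ be independent random vectors of $\R^d$ with a common unknown density $f$. The Local Outlier Factor of Breunig {\it et al.} (2000) scores each observation by comparing the size of its $k$-nearest-neighbourhood with the sizes of the neighbourhoods of its neighbours. Observations with a large score are declared outliers. Our aim is to find the distribution of the largest score $M_n$ when there is no outlier, and to decide for which $k$ it yields a non-parametric test with a prescribed type I error.

\begin{rem}
The scores are invariant under translations and changes of scale, so the score of a typical observation should depend little on $f$. This says nothing about $M_n$, which could be produced by the tails or by the boundary of the support.
\end{rem}

LOF is one of the most widely used outlier detectors, but its threshold is chosen empirically. Bardet and Dimby (2017) met this difficulty when they compared it with their univariate detector. The latter is built on ratios of order statistics and has a single asymptotic threshold for light and heavy tails (see Bhattacharya and Beirlant, 2019, for later work in that direction). For LOF they had to tune the threshold by simulation, and the resulting frequency of false detection ranged from almost $0$ to almost $1$ according to the distribution. They pointed out that no theory was available for choosing $k$, and asked for the threshold as a function of the type I error $\alpha$.

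Rescalings and tuning rules have been proposed (Kriegel {\it et al.}, 2009; Xu {\it et al.}, 2019), but they do not control this error. Conformal methods calibrate any score, provided that a second sample known to be clean is available (Bates {\it et al.}, 2023). Zhang {\it et al.} (2009) bound the false detection probability of a related score at one point, and Angiulli (2019) studies the concentration of LOF in high dimension. The closest probabilistic results concern the extremes of nearest-neighbour balls themselves. Large balls are treated by Gy\"orfi {\it et al.} (2019) and Bobrowski {\it et al.} (2022). Basrak {\it et al.} (2022) describe the clusters responsible for small $k$-th neighbour distances in a homogeneous Poisson process, for fixed $k$. To our knowledge, no limit law for $M_n$ was known.

Our starting point is that a large score does not require an isolated observation. Somewhere in the sample, $k+1$ observations fall by chance in a ball about $n^{1/(dk)}$ times smaller than usual, and an ordinary observation next to them receives a score of that order. This mechanism is the same for all regular densities. It competes with the extreme observations, whose scores are of order $k^{1/\nu}$ for a tail of index $\nu$. The first mechanism wins for every $\nu$ exactly when
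\begin{equation}\label{K}
k\log k=o(\log n).
\end{equation}
Under \eqref{K} we prove a distribution-free limit law for $M_n$, and we show that no distribution-free threshold exists otherwise.

The main difficulty arises when $k\to\infty$. The fluctuations of $\log M_n$ are then of order $1/k$. This is also the relative size of the jumps of LOF when two neighbours are exchanged, while direct estimates give the relevant probabilities only up to a factor $C^k$. We therefore compare rare events with each other, by contracting the accidental cluster and by moving one point at a time. Local modifications of configurations are a classical tool in percolation (Aizenman and Grimmett, 1991). The reduction to local events, which we also use, is familiar for nearest-neighbour graphs (see for instance Falgas-Ravry, 2012).

Section \ref{Main} introduces the class of densities and the tail estimate for a Poisson process. The limit law and the test are in Section \ref{stat}. Section \ref{appli} applies them to the contaminations studied by Bardet and Dimby, and Section \ref{proofs} contains the proofs.

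\section{Definitions and first probabilistic results}\label{Main}

The dimension $d$ is fixed, $k=k_n$ is an integer with $1\le k\le n/2$, and $\mu$ is the law with density $f$. We write $B(x,s)$ for a closed Euclidean ball, $v_d$ for the volume of $B(0,1)$, $\br x=1+|x|$, and
\[
T=T_n=n^{1/(dk)}.
\]
Condition \eqref{K} is equivalent to $\log T/\log\log n\to\infty$.

Consider a configuration of at least $k+1$ points whose mutual distances are distinct, as is almost surely the case below. Let $V(x)$ be the set of the $k$ nearest neighbours of its point $x$, and $r(x)$ the distance from $x$ to the farthest of them. The mean reachability distance and the LOF score of $x$ are
\begin{equation}\label{LOF}
\rho(x)=\frac1k\sum_{y\in V(x)}\max\{r(y),|x-y|\},\qquad
L(x)=\frac1k\sum_{y\in V(x)}\frac{\rho(x)}{\rho(y)}.
\end{equation}
For the sample, put $M_n=\max_iL(X_i)$ and let $X_n^*$ be an observation attaining this maximum.

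Let $\cA$ be the class of densities with the following two properties.
\begin{itemize}
\item[(A1)] There is $a>0$ such that, as $h\to0$,
\[
\mu\big\{x:\ f(x)\ge h\ \text{ and }\ |f(y)-f(x)|\le h^af(x)\text{ for all }y\in B(x,h)\big\}=1-O(h^a).
\]
\item[(A2)] There are $b>0$ and Borel sets $G_n$ with $n\mu(G_n^c)\to0$ such that, for $n$ large, $x,y\in G_n$ and $s=|x-y|$,
\[
\mu(B(x,s))\le\frac{\log^2n}{n}\quad\Longrightarrow\quad s^d\sup_{B(y,\,s/\log^bn)}f\le\frac{\log^bn}{n}.
\]
\end{itemize}
Condition (A1) asks for some regularity outside a small set. Condition (A2) says that an almost empty ball does not touch a much denser region.

\begin{prop}\label{examples}
The class $\cA$ contains:
\begin{itemize}
\item[(i)] for $d=1$, every density which is positive and $C^1$ on an open interval, vanishes elsewhere, and satisfies on that interval the condition $\sup F(1-F)|f'|/f^2<\infty$ of Cs\"org\H{o} and R\'ev\'esz (1978), where $F$ is the distribution function;
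\item[(ii)] every log-concave density on $\R^d$;
\item[(iii)] every positive $C^1$ density with $|\nabla\log f(x)|\le C\br x^C$ and $\int e^{|x|^c}f(x)dx<\infty$ for some $c,C>0$;
\item[(iv)] every density with $\log f$ Lipschitz and $f(x)\asymp\br x^{-d-\nu}$ on $\R^d$ for some $\nu>0$.
\end{itemize}
\end{prop}

\begin{exemple}
Case (i) covers the Gamma, Weibull, log-normal, Pareto and Burr laws and the absolute values of Gaussian and Student variables. It thus covers the seven distributions simulated by Bardet and Dimby. Case (ii) covers uniform laws on convex bodies, case (iii) finite Gaussian mixtures, and case (iv) multivariate Student laws.
\end{exemple}

\begin{rem}
A condition such as (A2) cannot be omitted. Let $f$ be constant on $[-1,0]$ and proportional to $x$ on $(0,1]$, and fix $k\ge3$. With probability bounded away from zero, the smallest positive observation has a score of order $n^{1/2}$, which is much larger than $T$.
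\end{rem}

The limit law of $M_n$ will come from a homogeneous model. Fix $\eta\in(0,1/10]$ and put $m=n^\eta$. Let $\TT$ be the flat cubic torus of volume $mv_d/k$, and $\Pi$ a Poisson process on $\TT$ with intensity $\lambda=k/v_d$. On average $\Pi$ has $m$ points, and $k$ points in a unit ball. Let $M$ be its largest score for the torus distance (if there are at most $k$ points, set $r=\infty$ and $M=0$), and
\[
p(t)=\P(M>t).
\]

For fixed $k$ a constant appears. Let $\Xi$ be a Poisson process of unit intensity on $\R^d$. For $u\in(\R^d)^k$ put $U=\{0,u_1,\dots,u_k\}$ and
\begin{equation}\label{theta}
W(u)=\max_{x\in\Xi}\ \lim_{\eps\downarrow0}\ \eps\,L(x;\Xi\cup\eps U),\qquad
\theta_{d,k}=\frac1{(k+1)!}\int_{(\R^d)^k}\P(W(u)>1)\,du,
\end{equation}
where the second argument of $L$ is the configuration in which the score is computed.

\begin{prop}\label{tail}
Assume \eqref{K}.
\begin{itemize}
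\item[(a)] If $k$ is fixed, then $\theta_{d,k}$ is well defined, $0<\theta_{d,k}<\infty$, and $p(t)\sim m\,\theta_{d,k}\,t^{-dk}$ whenever $t\asymp T$.
\item[(b)] If $k\to\infty$, then uniformly in $T^{2/3}\le t\le T^{3/2}$ and $|\xi|\le1/k$,
\[
p(te^\xi)=(1+o(1))\,e^{-dk\xi}\,p(t).
\]
\end{itemize}
\end{prop}

\begin{exemple}
Let $d=k=1$. Then $W(u)=Z/|u|$, where $Z$ is the largest distance to $0$ of a point of $\Xi$ whose nearest neighbour in $\Xi\cup\{0\}$ is $0$, and $Z=0$ if there is none. Independently on each side, such a point exists at distance more than $s$ with probability $e^{-2s}/2$. Hence
\[
\theta_{1,1}=\E Z=\int_0^\infty\big(e^{-2s}-\tfrac14e^{-4s}\big)ds=\frac7{16}.
\]
\end{exemple}

\section{A calibrated non-parametric LOF detector}\label{stat}

The hypothesis that there is no outlier is
\[
H_0:\quad X_1,\dots,X_n\text{ are i.i.d. with a density }f\in\cA,
\]
and it is rejected when $M_n$ exceeds a threshold. Let $\beta_{n,k}$ be the quantile of order $e^{-1}$ of $M_n$ for the uniform law on $[0,1]^d$. This number depends only on $n$, $k$ and $d$.

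\begin{theorem}\label{limit}
Assume \eqref{K}. For every $f\in\cA$,
\[
\Big(\big(\beta_{n,k}/M_n\big)^{dk},\ X_n^*\Big)\loi(E,X),
\]
where $E$ is standard exponential, $X$ has density $f$, and $E$ and $X$ are independent. There is a constant $C$ depending only on $d$ such that $T/C\le\beta_{n,k}\le CT$ for $n$ large. If $k$ is fixed, then $\beta_{n,k}^{dk}\sim\theta_{d,k}\,n$, so that
\[
\P\big(M_n\le s\,n^{1/(dk)}\big)\longrightarrow\exp\big(-\theta_{d,k}\,s^{-dk}\big),\qquad s>0.
\]
\end{theorem}

Thus under \eqref{K} the observation that LOF ranks first has no tendency to lie in the tails, and every constant threshold has a type I error tending to $1$.

The next theorem locates the end of this regime for polynomial tails. Let $\varrho_n=\#\{i:|X_i|\ge|X_n^*|\}$ be the rank of $X_n^*$ when the sample is ordered by decreasing norm.

\begin{theorem}\label{heavy}
Let $f(x)\asymp\br x^{-d-\nu}$ on $\R^d$, with $\nu>0$.
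\begin{itemize}
\item[(a)] For every sequence $1\le k\le n/2$,
\[
M_n=\max\big\{n^{1/(dk)},\,k^{1/\nu}\big\}^{1+o_\P(1)}.
\]
\item[(b)] If $\limsup k\log k/\log n<\nu/d$, then $\varrho_n=n^{1-o_\P(1)}$.
\item[(c)] Suppose that $\liminf k\log k/\log n>\nu/d$, that $k=o(n)$, and that $|x|^{d+\nu}f(x)$ has a limit as $|x|\to\infty$. Then $\P(\varrho_n=1)\to1$ and $k^{-1/\nu}M_n\loi\chi\,E^{-1/\nu}$, where $\chi\in(0,\infty)$ depends only on $d$ and $\nu$.
\end{itemize}
\end{theorem}

Together, these two theorems settle the calibration problem.

\begin{theorem}\label{iff}
Let $\alpha\in(0,1)$ and $1\le k\le n/2$. There are non-random thresholds $s_n$ such that
\[
\P(M_n>s_n)\longrightarrow\alpha\qquad\text{for every }f\in\cA
\]
if and only if $k\log k=o(\log n)$. In that case one can take
\begin{equation}\label{threshold}
s_n(\alpha)=\beta_{n,k}\,\big(-\log(1-\alpha)\big)^{-1/(dk)}.
\end{equation}
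Otherwise there are already two Student densities for which no common sequence of thresholds exists.
\end{theorem}

Under \eqref{K}, the detector with asymptotic type I error $\alpha$ is therefore the following.
\begin{itemize}
\item Obtain $\beta_{n,k}$ by simulating uniform samples, or replace it by $(\theta_{d,k}n)^{1/(dk)}$ if $k$ is fixed.
\item Declare as outliers the observations, if any, with $L(X_i)>s_n(\alpha)$.
\end{itemize}

\begin{rem}
The convergence is for each fixed $f$. The negative part of Theorem \ref{iff} uses heavy tails, and it does not exclude other ranges of $k$ for a narrower null hypothesis. When $k\log k/\log n$ tends to a limit in $(0,\nu/d\,]$, Theorem \ref{heavy} gives the exponent of $M_n$ but not its limit law.
\end{rem}

\section{Application to contaminated samples}\label{appli}

Let $d=1$, let $X_{(1)}\le\dots\le X_{(n)}$ be the order statistics, and put $\Delta_n=X_{(n)}-X_{(n-1)}$. Following Bardet and Dimby, we create a fixed number $K$ of outliers by moving the largest observations. For $1\le i\le K$, the value $X_{(n-K+i)}$ is replaced by $X_{(n-K+i)}+\delta_i$, where $0\le\delta_1\le\dots\le\delta_K$ may depend on the sample.

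\begin{prop}\label{power}
Assume \eqref{K}, let $f$ be as in Proposition \ref{examples}(i), and fix $\eps\in(0,1)$. Apply the test with threshold \eqref{threshold} to the contaminated sample.
\begin{itemize}
\item[(a)] If $\P(\delta_K\le T^{1-\eps}\Delta_n)\to1$, the probability of rejection tends to $\alpha$.
\item[(b)] If $K\le k$ and $\P(\delta_1\ge T^{1+\eps}\Delta_n)\to1$, it tends to $1$.
\end{itemize}
\end{prop}

For the seven distributions of Bardet and Dimby, $(1+X_{(n)})/\Delta_n=O_\P(\log n)$, whereas $T$ exceeds every power of $\log n$. Their shift by $10$ and their multiplication by $3$ thus fall under (a). For every $k$ for which LOF can be calibrated, its asymptotic power against these contaminations equals its level.

Their choice $k=1+[4\log^{3/4}n]$ satisfies \eqref{K}, so their constant threshold $8$ has a type I error tending to $1$ for all seven distributions. The convergence is very slow. For $n=1000$ and $k=18$ one has $T\simeq1.47$, while $k^{1/\nu}$ equals $18$ for a Cauchy tail and about $4.2$ for $\nu=2$. At this sample size the tails should still dominate. This agrees with the sizes they report: $0.998$ and $0.843$ in these two cases, against $0.005$ in the Gaussian case. The threshold \eqref{threshold} should only be expected to be accurate when $T$ is large compared with the scores of the extremes. We have not studied its finite-sample accuracy numerically.

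\section{Proofs}\label{proofs}

The letters $c,C$ denote positive constants which do not depend on $n$, $k$ or $t$, and $n$ is always large. ``W.h.p.'' means with probability tending to one. We put $R=\log^2n$. Under \eqref{K},
\begin{equation}\label{small}
k=o(\log n),\qquad R=T^{o(1)},\qquad R^{k}=n^{o(1)}.
\end{equation}
For a binomial or Poisson variable $Z$ and an integer $q\ge1$,
\begin{equation}\label{bin}
\P(Z\le q)\le2^qe^{-\E Z/2},\qquad\P(Z\ge q)\le(\E Z)^q/q!\le(e\,\E Z/q)^q.
\end{equation}
We also use the Mecke formula (Last and Penrose, 2018, Chapter 4). For $g\ge0$, it states that the expected sum of $g(x_1,\dots,x_q,\Pi)$ over $q$-tuples of distinct points of $\Pi$ is $\lambda^q\int\E g(x_1,\dots,x_q,\Pi\cup\{x_1,\dots,x_q\})\,dx$.

\begin{lemma}\label{det}
In $\R^d$ or in $\TT$, the following hold.
\begin{itemize}
\item[(a)] $|r(x)-r(y)|\le|x-y|$. For $y\in V(x)$, the number $\max\{r(y),|x-y|\}$ lies in $[r(x)/2,2r(x)]$, and hence so does $\rho(x)$. If $L(x)>t$, some $y\in V(x)$ has $r(y)<4r(x)/t$.
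\item[(b)] $\rho(x)$ is determined by the points in $B(x,3r(x))$, and $L(x)$ by those in $B(x,7r(x))$.
\item[(c)] Move one point $z$ by at most $\delta$. Then every $r(y)$ changes by at most $\delta$. For $y\ne z$, at most one element of $V(y)$ is replaced, and $\rho(y)$ changes by at most $\delta+2(r(y)+\delta)/k$.
\end{itemize}
\end{lemma}

\begin{proof}
The number $r(x)$ is the radius of the smallest ball centred at $x$ that contains $k+1$ points, so $r$ is $1$-Lipschitz. For $y\in V(x)$ this gives $r(y)\le2r(x)$ and $r(x)\le r(y)+|x-y|$, whence (a) and (b). In (c), all distances change by at most $\delta$, and so do their order statistics. The order of the distances from $y$ to the points other than $z$ is unchanged. The terms of $\rho(y)$ which are kept change by at most $\delta$, and the replaced term is bounded by (a).
\end{proof}

\begin{proof}[Proof of Proposition \ref{examples}]
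Write $\ell=\log n$. In (A2) we take $x,y\in G_n$ and $s=|x-y|$ with $\mu(B(x,s))\le\ell^2/n$. Note that (A2) becomes weaker when $b$ increases.

(i) Put $\psi=\log(F/(1-F))$ and $w=\min(F,1-F)$. The hypothesis gives, for some $\gamma$,
\begin{equation}\label{CR}
|\log f(x)-\log f(y)|\le\gamma\,|\psi(x)-\psi(y)|.
\end{equation}
Hence $cw^\gamma\le f\le Cw^{-\gamma}$. For $\delta$ small, $f=f(x)(1+O(\delta))$ on the interval where $|F-F(x)|\le2\delta w(x)$. This interval therefore contains $B(x,\delta w(x)/f(x))$. Applying this at the points with $w(x)\ge h^a$ proves (A1) for $a<1/(\gamma+2)$.

For (A2) take $G_n=\{w\ge1/(n\ell)\}$. Since $|F(x)-F(y)|\le\ell^2/n$, the function $\psi$ varies by $O(\log\ell)$ between $x$ and $y$. By \eqref{CR}, $sf(y)\le\ell^C/n$. For $b$ large, $s/\ell^b=o(w(y)/f(y))$, so $f\le2f(y)$ on $B(y,s/\ell^b)$.

(ii) A log-concave density satisfies $f(x)\le Ce^{-c|x|}$. After a translation it is bounded below on a ball centred at $0$. For $h$ small, the convex set $D_h=\{f\ge h\}$ contains this ball, has diameter $O(\log(1/h))$, and satisfies $\mu(D_h^c)\le\sqrt h\int\sqrt f$. If $x\in(1-\sqrt h)D_h$, then $B(x,c\sqrt h)\subset D_h$. On this ball the concave function $\log f$ is $O(\log(1/h))$, so its oscillation on $B(x,h)$ is $O(\sqrt h\log(1/h))$. The complement of $(1-\sqrt h)D_h$ has mass $O(\sqrt h\log^d(1/h))$. Thus (A1) holds with $a=1/3$.

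For (A2) take $G_n=\{f\ge n^{-3}\}$. Contracting $G_n$ towards $x$ gives a set $S\subset G_n\cap B(x,s/2)$ of volume at least $c(s/\ell)^d$. If $|y'-y|\le s/(2\ell)$, the set $(1-1/\ell)y'+S/\ell$ lies in $B(x,s)$, and on it $f\ge e^{-3}f(y')^{1-1/\ell}\ge cf(y')$. So $\mu(B(x,s))\ge cf(y')s^d\ell^{-2d}$, which proves (A2).

(iii) Outside the ball of radius $\log^{1/c}(1/h)$ centred at $0$ the mass is $O(h)$. Inside it, $\{f<h\}$ has mass at most $h\log^C(1/h)$. With the gradient bound this gives (A1). For (A2) take $G_n=B(0,(2\ell)^{1/c})$. Both $s$ and the Lipschitz constant of $\log f$ on $B(y,s)$ are at most $\ell^C$. Hence $f\asymp f(y)$ on $B(y,s/\ell^{b'})$ for some $b'$. A fixed fraction of this ball lies in $B(x,s)$, so $s^df(y)\le C\ell^{b'd+2}/n$.

(iv) Condition (A1) is immediate. If $y\in B(x,s)$, then $B(x,s)$ contains a ball of diameter $\min(s,\br y)$ which contains $y$. Hence
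\begin{equation}\label{mass}
\mu(B(x,s))\ge c\,\min(s,\br y)^d\,\br y^{-d-\nu}\qquad(y\in B(x,s)).
\end{equation}
Take $G_n=B(0,(n\ell)^{1/\nu})$. If $s>\br y$, then \eqref{mass} gives $\br y\ge c(n/\ell^2)^{1/\nu}$. So in all cases $s\le\ell^C\br y$, and \eqref{mass} yields $s^df(y)\le\ell^{C}/n$ with a larger $C$. Finally $f\asymp f(y)$ on $B(y,s/\ell^b)$ for $b$ large.
\end{proof}

The proof of Proposition \ref{tail} starts from bounds which are exact up to a factor $C^k$.

\begin{lemma}\label{rough}
Assume \eqref{K}. The probability that some $x\in\Pi$ has $r(x)>R$ is smaller than any negative power of $n$. There is $C_0>1$, depending only on $d$, such that for $T^{1/3}\le t\le T^3$,
\[
m\,(C_0t)^{-dk}\le p(t)\le\P\big(\exists\,x\in\Pi,\ y\in V(x):\ r(y)<4r(x)/t\big)\le m\,(C_0/t)^{dk}.
\]
\end{lemma}

\begin{proof}
By \eqref{bin}, the first probability is at most $m2^ke^{-kR^d/2}$. The middle inequality is Lemma \ref{det}(a).

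For the upper bound we may therefore suppose $r(x)\le R$. Let $i\ge0$ be the least integer with $r(x)\le2^i$. Then $y$ has $k$ neighbours within distance $2^{i+2}/t$. None of them is $x$, since otherwise $r(x)\le2r(y)$. Moreover $x\in B(y,2^i)$, and if $i\ge1$ the ball $B(x,2^{i-1})$ contains fewer than $k$ other points. By the Mecke formula and \eqref{bin}, the probability is at most
\[
\sum_{i\ge0}m\,\frac{\big(k(2^{i+2}/t)^d\big)^k}{k!}\;k2^{id}\;2^k\exp\big(-k2^{(i-1)d}/2\big)
\le m\Big(\frac Ct\Big)^{dk}\Big(\sum_{i\ge0}2^{2id}\exp\big(-2^{(i-1)d}/2\big)\Big)^k .
\]
(For $i=0$ the factor $2^k\exp(-k2^{-d}/2)$ exceeds $1$.)

For the lower bound, put $s=1/(4t)$. Say that a ball of radius $10$ \emph{shows the pattern} if it contains exactly $k+2$ points: a point $y$ within distance $1$ of its centre, $k$ points within distance $s$ of $y$, and a point $x$ with $1\le|x-y|\le2$. In that case $L(x)\ge(1-s)/(2s)>t$. The pattern has probability at least
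\[
\frac1{k+1}\,e^{-10^dk}\,k\,\frac{(ks^d)^k}{k!}\,k(2^d-1)\ge(Ct)^{-dk}.
\]
The torus contains $cm/k$ disjoint balls of radius $10$, and their contents are independent. Since $mt^{-dk}\to0$, the lower bound follows.
\end{proof}

\begin{proof}[Proof of Proposition \ref{tail}(a)]
By scale invariance we may give $\Xi$ the intensity $\lambda$, provided that the integral in \eqref{theta} is multiplied by $\lambda^k$. Let $\Xi_0$ be the set of $x\in\Xi$ such that $B(x,|x|/2)$ contains fewer than $k$ other points of $\Xi$. By \eqref{bin} it is almost surely finite. For $\eps$ small, the points of $\Xi\setminus\Xi_0$ have no neighbour in $\eps U$.

For almost every $u$, almost surely, the following holds for each $x\in\Xi$ as $\eps\downarrow0$. The list of neighbours of $x$ in $\Xi\cup\eps U$ is eventually constant, and $\rho(x)$ has a positive limit. On $\eps U$, the function $\rho$ is eventually proportional to $\eps$. So $W(u)$ is well defined. Since $W(su)=W(u)/s$, we have $\P(W(u)=1)=0$ for almost every $u$.

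Put $\tau=R^3/t$. Let $\Omega$ be the set of configurations in which $M>t$, all radii are at most $R$, and exactly one $(k+1)$-point subset has diameter at most $\tau$. By Lemma \ref{det}(a), the first two properties imply that there is at least one such subset. The probability that there are two is $O(m^2\tau^{2dk}+m\tau^{d(k+1)})=o(m/n)$. Hence $p(t)=\P(\Pi\in\Omega)+o(m/n)$, and by the Mecke formula
\begin{equation}\label{mecke}
\P(\Pi\in\Omega)=\frac{m\lambda^kt^{-dk}}{(k+1)!}\int_{\diam U\le R^3}\P(\Pi\cup t^{-1}U\in\Omega)\,du .
\end{equation}

On the event in the integral, let $L(x)>t$ and choose $y\in V(x)$ with $r(y)<4r(x)/t$. Then $\{y\}\cup V(y)=t^{-1}U$, so $r(y)\ge\diam U/(2t)$ and $r(x)>\diam U/8$. Also $x\in\Pi$ and $r(x)/2\le|x|<2r(x)$. The integrand is thus at most
\[
\lambda\int_{|x|>\diam U/16}2^k\exp\big(-k|x/2|^d/2\big)dx,
\]
which is integrable in $u$.

Now fix $u$, and realize $\Pi$ as the restriction of $\Xi$ to a cube centred at $0$. W.h.p. the configuration $\Pi\cup t^{-1}U$ has the last two properties defining $\Omega$. It then lies in $\Omega$ if and only if $L(x)>t$ for some $x\in\Xi_0$. So the integrand tends to $\P(W(u)>1)$ for almost every $u$. Dominated convergence in \eqref{mecke} gives $p(t)t^{dk}/m\to\theta_{d,k}$. By Lemma \ref{rough}, $C_0^{-dk}\le\theta_{d,k}\le C_0^{dk}$.
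\end{proof}

\begin{proof}[Proof of Proposition \ref{tail}(b)]
In Steps 1 to 3, all estimates are uniform in $T^{1/2}\le t\le T^2$, and constants depend only on $d$. By \eqref{small}, $k$ and $R$ are $t^{o(1)}$. The side of $\TT$ is much larger than $R$, so the local geometry is Euclidean. Put
\[
\sigma=R^2/t,\qquad\tau=R^3/t,\qquad j=\big\lceil k\sqrt{\log R/\log T}\,\big\rceil=o(k).
\]
Given their number, the points of $\Pi$ are regarded as labelled, independent and uniform. All ties are broken by labels.

\medskip\noindent{\it Step 1. Typical configurations.}
Let $A$ be a large constant. A configuration $\omega$ is \emph{typical} if $M>t$ and:
\begin{itemize}
\item[(T1)] $1/(At)\le r(y)\le R$ for all $y$, and $r(x)\le At\,r(y)$ whenever $y\in V(x)$;
\item[(T2)] for all $y\in\omega$, there are at most $R^{d+1}$ points in $B(y,5R)$ and at most $k+j$ in $B(y,\tau)$;
\item[(T3)] any two $k$-point subsets of diameter at most $\tau$ have a common point.
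\end{itemize}
We use Lemma \ref{rough}, the Mecke formula and \eqref{bin}. Up to terms smaller than any negative power of $n$, the three properties fail with probabilities at most
\[
m\big(C/(At)\big)^{dk},\qquad m(e\tau^d)^{k+j}\le mt^{-dk}R^{Ck}t^{-dj},\qquad
\Big(m\frac{(k\tau^d)^{k-1}}{(k-1)!}\Big)^2=m^2t^{-(2-o(1))dk}.
\]
Each is negligible compared with $m(C_0t)^{-dk}$. For the first, take $A$ large and use $k\to\infty$. For the second, use $j\log t/(k\log R)\to\infty$. For the third, use $m\le n^{1/10}$ and $t^{dk}\ge n^{1/2}$. Thus
\begin{equation}\label{typ}
\P(\Pi\text{ is typical})=(1-o(1))\,p(t).
\end{equation}

In a typical configuration let $x$ maximize $L$, let $o$ minimize $r$, and put
\[
\cK=\{y\in\omega:r(y)\le\sigma\},\qquad\cC=\omega\cap B(o,5\sigma).
\]
Some $y\in V(x)$ has $r(y)<4r(x)/t$. Therefore $V(x)$ meets $\cK$, and by (T1)
\begin{equation}\label{rx}
r(o)\le4R/t,\qquad 1/(4A)\le r(x)\le R .
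\end{equation}
For $y\in\cK$ the sets $V(y)$ and $V(o)$ meet by (T3), so $|y-o|\le2\sigma$. Hence $\cK\subset\cC$, and by Lemma \ref{det}(b) the values of $\rho$ on $\cK$ are determined by the points in $B(o,5\sigma)$.

We have $k+1\le\#\cC\le k+j$. Also $r\le6\sigma$ on $\cC$, so $x\notin\cC$. The set $V(x)$ meets $\cC$ but cannot contain it, so $\big||x-o|-r(x)\big|\le5\sigma$. Finally, $\rho(x)/\rho(y)\le4t/R$ for $y\notin\cK$. With (T1) this gives
\begin{equation}\label{core}
\sum_{y\in V(x)\cap\cK}\frac{\rho(x)}{k\rho(y)}>t\Big(1-\frac4R\Big),\qquad\text{each term being at most }\frac{4At}k .
\end{equation}

\medskip\noindent{\it Step 2. Near ties are rare.}
A typical configuration is \emph{separated} if:
\begin{itemize}
\item[(S1)] $\big||x-z|-|x-o|\big|>\tau$ for all $z\in\omega\setminus(\cC\cup\{x\})$;
\item[(S2)] $\big||x-z|-|x-w|\big|>\tau^2$ for all distinct $z,w\in\cC$.
\end{itemize}
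We claim that for some integer $J\ge1$ depending only on $d$,
\begin{equation}\label{ties}
\P(\Pi\text{ is typical and not separated})\le t^{-1/2}\,p(te^{-J/k}).
\end{equation}

If (S1) fails at $z$, put $w=o$ and move $z$ to any position $z'\in B(z,1/k)\setminus B(o,5\sigma)$. The values of $\rho$ on $\cK$ do not change. By Lemma \ref{det}(c) and \eqref{rx}, $\rho(x)$ is multiplied by $1+O(1/k)$, and at most one term of \eqref{core} is lost.

If (S2) fails at $z,w$, move $z$ to any position $z'\in B(z,1/(kt))$. By Lemma \ref{det}(c) and (T1), every $\rho(y)$ with $y\ne z$ is multiplied by $1+O(1/k)$. From \eqref{core} we discard the term of $z$ and that of a neighbour of $x$ which may have been replaced.

In both cases the score of $x$ in the new configuration $\omega'$ is at least $t(1-C/k)$. This exceeds $te^{-J/k}$ for a suitable $J$. The allowed positions $z'$ form a set of volume at least $t^{-o(1)}$ in the first case, and at least $t^{-d-o(1)}$ in the second.

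We next bound the number of ways in which a given $\omega'$ can arise. Let $o'$ minimize $r$ in $\omega'$. Its radius is at most $4R/t+1/(kt)\le\sigma$, so $B(o',\sigma)$ contains $k$ points that were not moved. By (T3) one of them belongs to $V(o)$ in $\omega$, whence $|o'-o|\le2\sigma$. The ball $B(o',4R)$, which is determined by $\omega'$, therefore contains $z'$, $x$ and $w$. By (T2) it contains at most $R^{d+1}+1$ points of $\omega'$. So there are $t^{o(1)}$ possibilities for the labels of $z,x,w$.

Given $\omega'$ and these labels, only the old position of $z$ is unknown. In the first case it lies in a spherical shell with centre $x$, radius $|x-w|\le2R$ and half-width $\tau$, whose volume is at most $t^{-1+o(1)}$. In the second case it lies in the intersection of $B(w,10\sigma)$ with such a shell of half-width $\tau^2$. This set has volume at most $C\sigma^{d-1}\tau^2=t^{-d-1+o(1)}$.

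Given the number of points, the map $(\omega,\text{label of }z,z')\mapsto(\omega',\text{label of }z,z)$ exchanges two coordinates and so preserves measure. By Fubini's theorem, each of the two cases has probability at most $t^{-1+o(1)}p(te^{-J/k})$. This proves \eqref{ties}.

\medskip\noindent{\it Step 3. Rescaling the cluster.}
Let $|\xi|\le1/k$ and $\kappa=\exp(-\xi-5/R)\in[1/2,2]$. In a separated configuration, apply to $\cC$ the homothety of ratio $\kappa$ centred at its barycentre $\bar z$, and leave the other points in place. No point moves by more than $10\sigma$.

By (S1) and \eqref{rx}, the points outside $\cC$ are at distance more than $\tau$ from $o$. So the points of $\cC$ have all their neighbours in $\cC$, before and after the move, and their values of $r$ and $\rho$ are multiplied exactly by $\kappa$. A point $y\notin\cC$ has $r(y)>\tau/2$ before the move, since otherwise $V(y)$ and $V(o)$ would contradict (T3). After the move, the labels of $\cC$ are thus exactly those with $r\le\tau/4$. As the barycentre is unchanged, the transformation is injective. For a given set of labels of $\cC$ it is locally linear, with Jacobian
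\[
\kappa^{d(\#\cC-1)}=(1+o(1))\,e^{-dk\xi},
\]
because $j=o(k)$ and $k=o(R)$.

The order of the distances from $x$ is preserved. Between a point of $\cC$ and another point, this follows from (S1) and $\sigma=o(\tau)$. For $z\in\cC$ we have, before and after the move,
\[
|x-z|=|x-\bar z|+\frac{(z-\bar z)\cdot(\bar z-x)}{|\bar z-x|}+O(\sigma^2).
\]
So the differences in (S2) are multiplied by $\kappa$ up to an error $O(\sigma^2)=o(\tau^2)$, and they keep their signs.

Hence $V(x)$ is unchanged, and $\rho(x)$ is multiplied by $1+O(\sigma)$. By \eqref{core}, the new score of $x$ is at least $\kappa^{-1}t(1-4/R)(1-C\sigma)>te^\xi$. A change of variables, together with \eqref{typ} and \eqref{ties}, gives
\begin{equation}\label{step}
p(te^\xi)\ge(1-o(1))\,e^{-dk\xi}\,p(t)-t^{-1/3}\,p(te^{-J/k}).
\end{equation}

\medskip\noindent{\it Step 4. Removing the last term.}
Put $t_i=T^{1/2}e^{i/k}$ and $g_i=e^{2di}p(t_i)$. Since $e^d>2$, inequality \eqref{step} with $\xi=1/k$ gives
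\[
g_{i+1}\ge2g_i-g_{i-J}\qquad(i\ge J,\ t_i\le T^2).
\]
For such an $i$, if $g_i=\max(g_0,\dots,g_i)$, then $g_{i+1}\ge g_i$, and the same property holds at $i+1$.

By Lemma \ref{rough}, $g_i$ is within a factor $C_0^{dk}$ of $mn^{-1/2}e^{di}$. For $I=J+\lceil2k\log C_0\rceil$, the maximum of $g_0,\dots,g_I$ is therefore attained at an index at least $J$. By induction, $g_i=\max(g_0,\dots,g_i)$ for all $i\ge I$ with $t_i\le T^2$. Since $t_I\le CT^{1/2}$ and $p$ is non-increasing,
\[
p(te^{-J/k})\le e^{2d(J+1)}p(t)\qquad(T^{3/5}\le t\le T^{7/4}).
\]
In this range \eqref{step} becomes $p(te^\xi)\ge(1-o(1))e^{-dk\xi}p(t)$. Applying it with $(te^\xi,-\xi)$ in place of $(t,\xi)$ gives the reverse inequality.
\end{proof}

\begin{proof}[Proof of Theorem \ref{limit}]
{\it Step 1. Decomposition into cubes.}
Let $h=n^{-1/(4d)}$ and $m=n^\eta$, where $\eta\le\min(1/10,a/(8d))$. Then $mh^a\to0$. Tile $\R^d$ by cubic cells of diameter $h$, and keep the cells containing a point $x_0$ of the set in (A1). They have total mass $1-O(h^a)$, and $f=f(x_0)(1+O(h^a))$ on each of them.

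In each such cell, place a maximal grid of cubes of volume $m/(nf(x_0))$. Since $nf(x_0)h^d\ge\sqrt n$, the uncovered fraction of the cell is $O((m/\sqrt n)^{1/d})$. We obtain $(1+o(1))n/m$ disjoint cubes $Q$, each with $n\mu(Q)=m(1+O(h^a))$.

Rescale each $Q$ and identify its opposite faces to obtain a copy of $\TT$. The observations in $Q$ then have \emph{torus radii} and \emph{torus scores}. Let $M_Q$ be their largest torus score. The \emph{inner part} of $Q$ consists of the points at rescaled distance more than $7R$ from its boundary. Let $D_n$ be the complement of the union of the inner parts. Then $\mu(D_n)\le n^{-c}$, and this remains true with $8R$ in place of $7R$.

By \eqref{bin}, w.h.p. all torus radii are at most $R$. By Lemma \ref{det}(b), the true score and the torus score then agree for every observation outside $D_n$.

\medskip\noindent{\it Step 2. The set $D_n$ is negligible.}
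Fix $\eps>0$. We show that w.h.p. no observation in $D_n$ has a torus score or a true score above $\eps T$.

Such a torus score requires an observation within rescaled distance $8R$ of the boundary of its cube, with torus radius at most $4R/(\eps T)$. By \eqref{bin} and \eqref{small}, the expected number of these observations is at most $n^{1-c}(CR/T)^{dk}=n^{-c+o(1)}$.

For true scores, note that $\mu(B(x,|x-X_1|))$ is uniform on $[0,1]$ for every $x$. By \eqref{bin} and (A2), w.h.p. every observation $x$ satisfies $\mu(B(x,r(x)))\le\log^2n/n$ and lies in $G_n$. Suppose that $L(x)>\eps T$. By Lemma \ref{det}(a), some $y\in V(x)$ has $r(y)\le\delta|x-y|$, where $\delta=5/(\eps T)\le\log^{-b}n$. By (A2),
\[
n\mu\big(B(y,\delta|x-y|)\big)\le v_d\,\delta^d\log^bn .
\]
Choose successively the observation $x\in D_n\cap G_n$, an observation $y\in G_n$ with $\mu(B(x,|x-y|))\le\log^2n/n$, and $k$ further observations in $B(y,\delta|x-y|)$. The expected number of choices is at most
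\[
n\mu(D_n)\cdot\log^2n\cdot(v_d\,\delta^d\log^bn)^k\le n^{-c+o(1)}.
\]

\medskip\noindent{\it Step 3. The cubes behave as independent Poisson samples.}
Let $t_Q\asymp T$ uniformly in $Q$, with $\sum_Qp(t_Q)$ bounded. We claim that
\begin{equation}\label{product}
\P(M_Q\le t_Q\text{ for all }Q)=\exp\Big(-\sum_Qp(t_Q)\Big)+o(1).
\end{equation}
For $N\le2m$, let $q_N(t)$ be the probability that $N$ uniform points of $\TT$ have all radii at most $R$ and a score above $t$. Put $q_N=0$ for $N>2m$. By Lemma \ref{det}(a) and \eqref{bin},
\begin{equation}\label{q}
q_N(t_Q)\le2m\,(CR/T)^{dk}=mn^{-1+o(1)}.
\end{equation}

Let $N_Q$ be the number of observations in $Q$, and $S=\sum_Qq_{N_Q}(t_Q)$. W.h.p. all the $N_Q$ are at most $2m$. Given such counts, the cubes are independent, and the joint density of the points in a cube is $1+O(mh^a)$ times the uniform one. Hence the left side of \eqref{product} is $\E\exp(-(1+o(1))S)+o(1)$.

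Changing one observation changes at most two terms of $S$. By \eqref{q} and the Efron--Stein inequality, $\operatorname{Var}S\le m^2n^{-1+o(1)}\to0$. Since $m^2/n\to0$ and $mh^a\to0$, we have $\P(N_Q=N)\sim e^{-m}m^N/N!$ uniformly in $Q$ and $N\le2m$. The probability that $\Pi$ has more than $2m$ points or a radius above $R$ is $o(p(t_Q))$, by Chernoff's bound and Lemma \ref{rough}. So $\E S\sim\sum_Qp(t_Q)$, and \eqref{product} follows.

\medskip\noindent{\it Step 4. Conclusion.}
By passing to subsequences, we may assume that $k$ is constant or tends to infinity. In both cases there is $\beta'\in[T/C_0,C_0T]$, depending only on $n,k,d,\eta$, such that
\begin{equation}\label{beta}
\frac nm\,p\big(\beta's^{-1/(dk)}\big)\longrightarrow s\qquad(s>0).
\end{equation}
For constant $k$, take $\beta'=(\theta_{d,k}n)^{1/(dk)}$. For $k\to\infty$, take $\beta'=\inf\{t:p(t)\le m/n\}$, which lies in the stated interval by Lemma \ref{rough}. By Proposition \ref{tail}(b),
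\[
p(\beta')\le m/n<p(\beta'e^{-1/k^2})\sim p(\beta'),
\]
and finitely many further applications give \eqref{beta}.

Let $D$ be a product of intervals. The cubes have diameter at most $h$. So $(\mu(D)+o(1))n/m$ of them lie in $D$, and $o(n/m)$ of them meet both $D$ and $D^c$. Put $Y_D=\min_{X_i\in D}(\beta'/L(X_i))^{dk}$. Steps 1 to 3 and \eqref{beta} give
\[
\P(Y_D\ge s,\ Y_{D^c}\ge s')\longrightarrow\exp\big(-s\mu(D)-s'\mu(D^c)\big)\qquad(s,s'>0).
\]
Here the cubes meeting both sets receive the smaller threshold for a lower bound and the larger one for an upper bound. The limit is the law of two independent exponential variables, and hence
\[
\P\big((\beta'/M_n)^{dk}>s,\ X_n^*\in D\big)\longrightarrow e^{-s}\mu(D).
\]
This is the theorem with $\beta'$ in place of $\beta_{n,k}$.

Finally, take $\eta$ small enough for the argument to apply both to $f$ and to the uniform density on $[0,1]^d$, which is in $\cA$. Convergence of quantiles for the latter gives $(\beta_{n,k}/\beta')^{dk}\to1$. All the assertions follow.
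\end{proof}

\begin{proof}[Proof of Theorem \ref{heavy}]
Put $H=\max(T,k^{1/\nu})$, which tends to infinity, $\Lambda=\log^2H$ and $u=(n/k)^{1/\nu}$. W.h.p., all observations $x$ satisfy
\begin{equation}\label{F1}
\mu(B(x,r(x)))\le\Lambda k/n,\qquad r(x)\le C\br x,
\end{equation}
and $\max_i|X_i|$ lies between $n^{1/\nu}/\Lambda$ and $\Lambda n^{1/\nu}$. Indeed, the first bound fails with probability at most $T^{dk}2^ke^{-\Lambda k/4}\to0$. The second holds because a large fixed ball contains more than $n/2$ observations.

Let $N\ge1$ and let $S$ be a non-random set with $n\mu(S)\le CN$. By \eqref{bin}, except on an event of probability at most $C(e/\Lambda)^k$,
\begin{equation}\label{F2}
\mu(B(y,r(y)))\ge\frac{k}{n\Lambda N^{1/k}}\qquad\text{for all observations }y\in S.
\end{equation}
If $r(y)\le\br y/2$, the left side is at most $Cr(y)^d\br y^{-d-\nu}$. Together with \eqref{mass} and \eqref{F1}, this gives
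\begin{equation}\label{F3}
\min(r(x),\br y)\le\Lambda^CN^{1/(dk)}\,r(y)\qquad(y\in V(x)\cap S).
\end{equation}
This inequality is trivial if $r(y)>\br y/2$.

Now fix a sequence $1\le N\le n$, and consider $x$ with $\br x\ge(n/N)^{1/\nu}$ and $y\in V(x)$. If $r(x)\le\br y$, then $\br y\ge(n/N)^{1/\nu}/2$. This condition defines a set of mass at most $CN/n$, so \eqref{F3} gives $r(x)/r(y)\le\Lambda^CN^{1/(dk)}$. If $r(x)>\br y$, then $\br y\ge cu\Lambda^{-1/\nu}$ by \eqref{mass} and \eqref{F1}. Applying \eqref{F3} with $\Lambda k$ in place of $N$ gives $r(y)\ge u\Lambda^{-C}$. Thus w.h.p.
\begin{equation}\label{upper}
L(x)\le\Lambda^C\max\big(N^{1/(dk)},\ \br x/u\big)\qquad\text{for all observations with }\br x\ge(n/N)^{1/\nu}.
\end{equation}

(a) With $N=n$, \eqref{upper} gives $M_n\le\Lambda^CH$ w.h.p. For the lower bound we may assume, along a subsequence, that $H=T$ or that $H=k^{1/\nu}$.

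If $H=T$, then $k=o(\log n)$. Place $cn/k$ disjoint balls of radius $10(k/n)^{1/d}$ in $B(0,1)$. For a Poisson process of intensity $nf$, each shows the rescaled pattern of Lemma \ref{rough} with probability at least $(Ct)^{-dk}$. For $t=T^{1-\eps}$, the probability that none does is at most $\exp(-n^{\eps-o(1)})$. Conditioning on having exactly $n$ points multiplies this bound by $O(\sqrt n)$. So $M_n>T^{1-\eps}$ w.h.p.

If $H=k^{1/\nu}$, then $k\to\infty$. For a large constant $C_1$, w.h.p. at most $k/4$ observations lie outside $B(0,C_1u)$, and those inside have $r\le2C_1u$. The farthest observation $x$ has $|x|\ge uH/\Lambda$. At least $3k/4$ of its neighbours lie inside the ball, so $r(x)\ge|x|/2$ and $L(x)\ge cH/\Lambda$.

(b) For every small $\eps>0$ we have $k^{1/\nu}\le T^{1-\eps}$. Take $N=n^{1-\eps}$ in \eqref{upper}. W.h.p., the observations with $\br x\ge n^{\eps/\nu}$ have scores at most $\Lambda^CT^{1-\eps}$, which is less than $M_n$ by (a). There are at least $cn^{1-\eps}$ of them, so $\varrho_n\ge cn^{1-\eps}$ w.h.p.

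(c) Here $k\to\infty$, $u\to\infty$, and $T\le H^{1-\eps}$ for some $\eps\in(0,1)$. By \eqref{upper}, w.h.p. the observations with $|x|\le uH^{1-\eps}$ all have scores $o(H)$. By scale invariance we may assume $\P(|X_1|>s)\sim s^{-\nu}$. We show that, uniformly over the remaining observations,
\begin{equation}\label{far}
L(x)=(\chi+o_\P(1))\,|x|/u.
\end{equation}

Let $\pi$ be the rotation-invariant measure on $\R^d\setminus\{0\}$ with $\pi\{|y|>s\}=s^{-\nu}$. By Chebyshev's inequality, the measures $k^{-1}\sum_i\delta_{X_i/u}$ converge weakly in probability to $\pi$ on each set $\{|y|>s\}$, $s>0$. Along subsequences we may suppose that the convergence is almost sure. It then suffices to prove \eqref{far} for a sequence of observations $x$ with $|x|/u\to\infty$ and with $x/|x|$ converging to a unit vector $v$.

For $y\ne0$, define $\bar r(y)$ and $\bar\rho(y)$ by
\[
\pi\big(B(y,\bar r(y))\big)=1,\qquad\bar\rho(y)=\int_{B(y,\bar r(y))}\max\{\bar r(z),|y-z|\}\,\pi(dz).
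\]
We have $0<\bar r(y)<|y|$, since $\pi(B(y,|y|))=\infty$. The measure $\pi$ has a positive density. Weak convergence therefore gives $r(X_i)/u-\bar r(X_i/u)\to0$, and then $\rho(X_i)/u-\bar\rho(X_i/u)\to0$, uniformly for $X_i/u$ in compact subsets of $\R^d\setminus\{0\}$. It also shows that $r(X_i)/u$ is bounded below when $|X_i|/u$ is.

In the same way, the ball $u^{-1}B(x,r(x))$ converges to the half-space $P_v=\{y:y\cdot v\ge s_0\}$, where $s_0>0$ is determined by $\pi(P_v)=1$. So the empirical law of $u^{-1}V(x)$ converges weakly to the restriction of $\pi$ to $P_v$. Hence
\[
\frac1k\sum_{y\in V(x)}\frac u{\rho(y)}\longrightarrow\chi:=\int_{P_v}\frac{\pi(dy)}{\bar\rho(y)}\in(0,\infty),
\]
and $\chi$ does not depend on $v$. All but an arbitrarily small fraction of the neighbours $y$ of $x$ have $|y|=O(u)$ and $r(y)=O(u)$. Every term defining $\rho(x)$ is at most $2r(x)$, and $r(x)\sim|x|$. Therefore $\rho(x)\sim|x|$, which proves \eqref{far}.

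After division by $n^{1/\nu}=uk^{1/\nu}$, the two largest norms converge in law to $E^{-1/\nu}$ and $(E+E')^{-1/\nu}$, where $E,E'$ are independent standard exponential variables. These limits are almost surely distinct, so \eqref{far} gives both assertions.
\end{proof}

\begin{proof}[Proof of Theorem \ref{iff}]
Under \eqref{K}, Theorem \ref{limit} gives $\P(M_n>s_n(\alpha))\to\P(E<-\log(1-\alpha))=\alpha$.

If \eqref{K} fails, there is $\nu>0$ such that $k\log k\ge(\nu/d)\log n$ along a subsequence. On it, $k\to\infty$ and $T\le k^{1/\nu}$. Consider the Student densities on $\R^d$ with $\nu$ and $\nu/2$ degrees of freedom, which both belong to $\cA$. By Theorem \ref{heavy}(a), $M_n=k^{1/\nu+o_\P(1)}$ under the first and $M_n=k^{2/\nu+o_\P(1)}$ under the second. A rejection probability tending to $\alpha$ under both would force $\log s_n/\log k$ to tend to $1/\nu$ and to $2/\nu$, which is impossible.
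\end{proof}

\begin{proof}[Proof of Proposition \ref{power}]
Consider the $K+7k=o(\log n)$ largest observations. W.h.p. the values of $1-F$ at these points lie in $[1/(n\log n),\log^2n/n]$ and differ from each other by at least $1/(n\log^2n)$. By \eqref{CR}, $f$ varies by a factor at most $\log^Cn$ over their range. So all their spacings lie between $\Delta_n\log^{-C}n$ and $\Delta_n\log^Cn$.

(a) On the line, the score of an observation depends only on the observations whose rank differs from its own by at most $3k$. The contamination preserves ranks and decreases no spacing. It can thus change only the scores of the $K+3k$ largest observations. By Lemma \ref{det}(a), before and after contamination, these scores are w.h.p. at most $T^{1-\eps}\log^Cn=o(T)$. Since $s_n(\alpha)\asymp T$, the decision of the test is w.h.p. unchanged, and Theorem \ref{iff} applies.

(b) Let $x$ be the smallest contaminated value. Since $K\le k$, the observation $y=X_{(n-K)}$ belongs to $V(x)$. We have $r(x)\ge\delta_1$ and, w.h.p., $r(y)\le\Delta_n\log^Cn$. Hence w.h.p.
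\[
L(x)\ge\frac{r(x)}{4k\,r(y)}\ge T^{1+\eps}\log^{-C}n>s_n(\alpha).\qedhere
\]
\end{proof}

\begin{thebibliography}{99}
\bibitem{AG} Aizenman, M. and Grimmett, G. (1991). Strict monotonicity for critical points in percolation and ferromagnetic models. {\it J. Stat. Phys.} 63, 817--835.
\bibitem{An} Angiulli, F. (2019). CFOF: a concentration free measure for anomaly detection. arXiv:1901.04992.
\bibitem{BD} Bardet, J.-M. and Dimby, S.-F. (2017). A new non-parametric detector of univariate outliers for distributions with unbounded support. {\it Extremes} 20. arXiv:1509.02473.
\bibitem{BMP} Basrak, B., Molchanov, I. and Planini\'c, H. (2022). Extremal behavior of stationary marked point processes. arXiv:2210.01474.
\bibitem{Ba} Bates, S., Cand\`es, E., Lei, L., Romano, Y. and Sesia, M. (2023). Testing for outliers with conformal p-values. {\it Ann. Statist.} 51, 149--178.
\bibitem{BB} Bhattacharya, S. and Beirlant, J. (2019). Outlier detection and a tail-adjusted boxplot based on extreme value theory. arXiv:1912.02595.
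\bibitem{BSY} Bobrowski, O., Schulte, M. and Yogeshwaran, D. (2022). Poisson process approximation under stabilization and Palm coupling. {\it Ann. H. Lebesgue} 5. arXiv:2104.13261.
\bibitem{Br} Breunig, M. M., Kriegel, H.-P., Ng, R. T. and Sander, J. (2000). LOF: identifying density-based local outliers. {\it Proc. ACM SIGMOD}, 93--104.
\bibitem{CR} Cs\"org\H{o}, M. and R\'ev\'esz, P. (1978). Strong approximations of the quantile process. {\it Ann. Statist.} 6, 882--894.
\bibitem{FR} Falgas-Ravry, V. (2012). Distribution of components in the $k$-nearest neighbour random geometric graph for $k$ below the connectivity threshold. arXiv:1211.5918.
\bibitem{GHW} Gy\"orfi, L., Henze, N. and Walk, H. (2019). The limit distribution of the maximum probability nearest-neighbour ball. {\it J. Appl. Probab.} 56. arXiv:1811.07133.
\bibitem{Kr} Kriegel, H.-P., Kr\"oger, P., Schubert, E. and Zimek, A. (2009). LoOP: local outlier probabilities. {\it Proc. ACM CIKM}, 1649--1652.
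\bibitem{LP} Last, G. and Penrose, M. (2018). {\it Lectures on the Poisson Process}. Cambridge University Press.
\bibitem{Xu} Xu, Z., Kakde, D. and Chaudhuri, A. (2019). Automatic hyperparameter tuning method for Local Outlier Factor, with applications to anomaly detection. arXiv:1902.00567.
\bibitem{Zh} Zhang, K., Hutter, M. and Jin, H. (2009). A new local distance-based outlier detection approach for scattered real-world data. arXiv:0903.3257.
\end{thebibliography}

\end{document}
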